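# ORDINAL FACTORIZATION OF UNIMODAL TENSORS UNDER PRODUCT SAMPLING: MINIMAX RATES FOR ONE SOURCE AND A CONDITIONAL BARRIER FOR TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-one tensor factorization with unimodal factors is used to fuse measurements whose propagation laws are unknown. However, an unknown monotone law can destroy the rank-one structure. This paper studies bounded tensors of *ordinal* rank one, whose slices along a known binary tree of modes are entrywise comparable but need not be proportional. The class contains every bounded nondecreasing transform of a non-negative rank-one tensor. Given $N$ noisy entries from a product sampling law, with $d$ unimodal modes and $K$ modalities, a projection-free algorithm attains mean absolute error $\mathcal O_d(N^{-1/4}+(K/N)^{1/3})$ in $\mathcal O(dN\log N)$ operations. No smoothness is assumed, and the bound does not depend on the grid size. For fixed $d$, the rate is minimax optimal over the class under uniform sampling on fine grids. Two superposed sources behave differently. With one modality and uniform sampling, the rate $N^{-1/4}$ remains statistically achievable. Yet, under the noisy XOR conjecture, the best polynomial-time exponent lies between $2/(d+9)$ and $2/(d+2)$ for each $d\ge3$.

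***Index Terms*—** Unimodal, tensor decomposition, unknown link function, data fusion, minimax rate

## 1. INTRODUCTION

A source in an unfamiliar medium can be sensed through several modalities, such as signal strength and time of arrival. Often one knows only that each reading varies monotonically with distance. Chen and Mitra [1, 2] exploit this knowledge through unimodality. In [1], the readings are normalized by hand-picked monotone maps, stacked into a tensor, and approximated by a rank-one tensor with unimodal factors. A modified Frank-Wolfe algorithm drives a stationarity gap to zero.

Two difficulties remain. Stationarity says little about the quality of the fit. In addition, the normalization that makes the tensor rank one depends on the unknown propagation law. A model that accounts for this is

$$X(\boldsymbol i,k)=g_k\big(w_1(i_1)w_2(i_2)\cdots w_d(i_d)\big),\qquad \boldsymbol i\in[n]^d,\ k\in[K]. \tag{1}$$

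Here each $w_j$ is non-negative and unimodal, *i.e.*, nondecreasing up to some index and nondecreasing afterwards. Each link $g_k$ is an unknown nondecreasing function into $[0,1]$, possibly discontinuous.

The slices of a rank-one tensor are proportional. The slices in (1) are merely *comparable*: of any two, one dominates the other entrywise. We take this property as the constraint and consider

$$\mathscr P:\quad \underset{F}{\text{minimize}}\quad \|X-F\|\qquad\text{subject to}\quad F\in\mathscr U(\mathcal T)$$

where $\mathscr U(\mathcal T)$, defined in Section 2, is a non-convex set that contains (1). The norm is $\|Z\|=\mathbb E|Z(I,J)|$, with the index $(I,J)\in[n]^d\times[K]$ drawn from the sampling law. The tensor $X$ is seen only through $N$ noisy entries.

**Relation to Prior Work:** Matrix completion with an unknown Lipschitz link is studied in [3]. For tensors, [4] allows non-smooth monotone transforms, but its guarantees concern global solutions of non-convex problems and grow with the grid size. Rates that escape the curse of dimensionality are known for smooth compositional models [5, 6], again through non-convex minimization. Efficient methods for unknown links include [7, 8], which assume a Lipschitz link, and [9], which treats a linear index of Gaussian covariates. Isotonic tensor estimation [10] needs no smoothness, but its exponent deteriorates with $d$.

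Several ingredients below have precedents. Comparability of slices is weak separability in utility theory [11], and it also defines monotone branching programs [12]. Ordering slices by their averages is the Borda method [10, 13]. The tree format follows the hierarchical singular value decomposition [14]. Read-once formulas with fixed types of gates were learned under product distributions in [15]. The connection between XOR and tensor completion appears in [16].

**Our Contributions:** The main observation is that the mean of a slice is an isometric coordinate on a chain of slices. Any group of modes can therefore be compressed to one number that is estimable from samples. This leads to three results.

First, for a known tree and product sampling, we solve $\mathscr P$ globally, up to a factor depending only on the tree and a vanishing sampling error. With at most $q$ children per node, the sampling error is of order $N^{-1/(q+2)}+(K/N)^{1/3}$ for every $n$. For a balanced binary tree, which suffices for (1), the constants are polynomial in $d$ and the running time is nearly linear.

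Second, for each fixed tree, we prove a matching lower bound under uniform sampling when $n\ge N^{1/3}$ and $K\le N$. If also $n\le N$, dropping unimodality adds exactly a term of order $\sqrt{n/N}$.

Third, we show that two sources bring back the curse of dimensionality for computational reasons alone, assuming that noisy XOR is hard. The resulting gap is polynomial for every $d\ge7$.

## 2. ALGORITHM DESIGN

### 2.1. Review of Hierarchical Factorization

Let $d\ge2$, and let $\mathcal T$ be a rooted tree with leaves $1,\dots,d$, in which each internal node has between $2$ and $q$ children. We identify a node with its set $S$ of leaves and denote the root by $R=[d]$. Consider tensors of the form

$$F(\boldsymbol i,k)=g_k(v_R(\boldsymbol i)),\qquad v_S(\boldsymbol i_S)=\varphi_S\big((v_A(\boldsymbol i_A))_{A\text{ child of }S}\big). \tag{2}$$

Ordinary rank-one factorization takes each core $\varphi_S$ to be a product and each $g_k$ to be linear.

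Let $\mathscr O(\mathcal T)$ be the set of tensors (2) in which the cores are nondecreasing in every argument and the links $g_k$ are nondecreasing with values in $[0,1]$. We say that these tensors have *ordinal rank one*. Let $\mathscr U(\mathcal T)$ be the subset in which the leaf vectors $v_1,\dots,v_d$ are unimodal. Model (1) lies in $\mathscr U(\mathcal T)$ for every $\mathcal T$.

### 2.2. Properties of Ordinal Rank-One Tensors

The slice $F[\boldsymbol i_S]$ is the array obtained by fixing the modes in $S$. The modality index is always left free.

**Proposition 1.** *A tensor $F$ with entries in $[0,1]$ belongs to $\mathscr O(\mathcal T)$ if and only if, for each node $S$, its slices $F[\boldsymbol i_S]$ are pairwise comparable. It belongs to $\mathscr U(\mathcal T)$ if and only if, in addition, the slices at each leaf are nondecreasing up to some index and nondecreasing afterwards.*

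*Proof.* In (2), the slice $F[\boldsymbol i_S]$ is a nondecreasing function of the number $v_S(\boldsymbol i_S)$. This gives necessity.

Conversely, let $v_S(\boldsymbol i_S)$ be the arithmetic mean of $F[\boldsymbol i_S]$. By comparability, $v_A(\boldsymbol i_A)\le v_A(\boldsymbol i'_A)$ implies $F[\boldsymbol i_A]\le F[\boldsymbol i'_A]$. If this holds for every child $A$ of $S$, changing one child at a time gives $v_S(\boldsymbol i_S)\le v_S(\boldsymbol i'_S)$. Hence $\varphi_S$ is well defined and nondecreasing on the ranges of the $v_A$. The same argument defines $g_k$. The condition at the leaves makes each $v_j$ unimodal. □

From now on, the sampling law $\pi$ makes $I_1,\dots,I_d,J$ independent, and $\pi_S$ denotes the law of $I_S$. Fix $F\in\mathscr O(\mathcal T)$ and define its *signatures*

$$u_S(\boldsymbol i_S)=\mathbb E\{F(I,J)\mid I_S=\boldsymbol i_S\},$$

that is, the $\pi$-averages of its slices. It is convenient to add a top node $\top$ whose only child is $R$ and which also carries the modality index. We set $u_\top=F$.

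**Proposition 2.** *For each node $A$ of $\mathcal T$, averaging over the free indices gives*

$$\mathbb E\big|F[\boldsymbol i_A]-F[\boldsymbol i'_A]\big|=|u_A(\boldsymbol i_A)-u_A(\boldsymbol i'_A)|. \tag{3}$$

*Let $S$ be an internal node or $\top$. For its children $A$, let $(I_A,I'_A)$ be pairs with both marginals $\pi_A$, independent of one another and of $J$. Then, with $J$ left unchanged,*

$$\mathbb E|u_S(I)-u_S(I')|\le\sum_A\mathbb E|u_A(I_A)-u_A(I'_A)|. \tag{4}$$

*Proof.* The difference of two comparable slices has constant sign, which proves (3).

For (4), replace $I_A$ by $I'_A$ one child at a time. At each replacement, the other indices have their original product law and are independent of $(I_A,I'_A)$. Since $u_S$ is an average of $F$, identity (3) bounds the cost of that replacement by $\mathbb E|u_A(I_A)-u_A(I'_A)|$. □

The next result shows that inaccurate signatures of the children remain useful, even when the true core is discontinuous.

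**Proposition 3.** *Let $S$ be an internal node or $\top$. For each child $A$, let $v_A$ be any function of $\boldsymbol i_A$ with values in a finite set $\Lambda_A\subset\mathbb R$, and put $e=\sum_A\|v_A-u_A\|$. Form cells according to the values of $(v_A)_A$, and also of $k$ if $S=\top$. Let $\bar u_S$ be the conditional mean of $u_S$ given the cell. Then:*

*(a) $\|\bar u_S-u_S\|\le2e$.*

*(b) Some $[0,1]$-valued function $G$ of the cell, nondecreasing in each $v_A\in\Lambda_A$, satisfies $\|G-u_S\|\le2e$.*

*Proof.* Write $V_A=v_A(I_A)$.

(a) Independently for each child, draw $I'_A$ from $\pi_A$ conditioned on $v_A(I'_A)=V_A$. Cells are product sets, so $\bar u_S=\mathbb E\{u_S(I')\mid I,J\}$. Moreover,

$$\mathbb E|u_A(I_A)-u_A(I'_A)|\le\mathbb E|u_A(I_A)-V_A|+\mathbb E|V_A-u_A(I'_A)|\le2\|v_A-u_A\|. \tag{5}$$

Jensen's inequality and (4) give the claim.

(b) List the indices $\boldsymbol i_A$ in increasing order of their slices, and assign them consecutive subintervals of $[0,1]$ of lengths $\pi_A(\boldsymbol i_A)$. Let $Q_A(t)$ be the index assigned to $t$. With independent uniform variables $U_A$ on $[0,1]$, define

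$$W_A(v)=\mathbb P\{V_A<v\}+U_A\,\mathbb P\{V_A=v\},\qquad v\in\Lambda_A.$$

This is nondecreasing in $v$. Hence

$$G\big((v_A)_A\big)=\mathbb E_U\,u_S\big((Q_A(W_A(v_A)))_A\big)$$

is nondecreasing in each argument. If $S=\top$, the index $k$ is an additional argument on both sides.

The variable $W_A(V_A)$ is uniform, so $I'_A=Q_A(W_A(V_A))$ has law $\pi_A$. Both $V_A$ and $u_A(I'_A)$ are almost surely nondecreasing functions of this variable. Such a coupling minimizes the mean absolute difference among all couplings of two given laws on $\mathbb R$. Therefore

$$\mathbb E|V_A-u_A(I'_A)|\le\mathbb E|V_A-u_A(I_A)|,$$

and (5) holds again. Since $G=\mathbb E\{u_S(I')\mid I,J\}$, the claim follows from (4). □

### 2.3. Algorithm Design

The algorithm estimates the signatures from the leaves upward. Given a batch of $N'$ samples $(I^t,J^t,Y^t)$ and a partition into cells $c$, compute

$$b_c=\frac1{N'}\sum_tY^t\mathbb 1\{(I^t,J^t)\in c\},\qquad p_c=\frac1{N'}\sum_t\mathbb 1\{(I^t,J^t)\in c\}.$$

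Each step solves

$$\mathscr P_{\rm FIT}(\mu):\quad\underset{G}{\text{minimize}}\quad\sum_c|b_c-p_cG_c|\qquad\text{subject to}\quad G\in\mathcal C,\quad G_c\in\{0,\tfrac1\mu,\dots,1\}$$

where $\mathcal C$ imposes unimodality at a leaf and monotonicity elsewhere. The height of a node is its largest distance to a leaf below it, and $h$ is the height of $R$.

---

**Algorithm 1** Ordinal tensor factorization

1. Split the samples into $h+3$ batches of size $N'=\lfloor N/(h+3)\rfloor$. Set $m=\lceil N'^{1/(q+2)}\rceil$ and $m_0=\lceil(N'/K)^{1/3}\rceil$.
2. Take $m$ samples from the first batch. For each mode $j$, partition $[n]$ into their $j$th coordinates, as singletons, and the remaining maximal intervals.
3. With the second batch, solve $\mathscr P_{\rm FIT}(m)$ on each of these partitions over unimodal sequences. Call the result $\hat u_j$.
4. Process the internal nodes by increasing height, with a new batch for each height. At node $S$, form cells from the values $(\hat u_A)_A$ of its children. Solve $\mathscr P_{\rm FIT}(m)$ over arrays that are nondecreasing in each argument, using $m_0$ in place of $m$ at the root. Call the resulting function $\hat u_S$.
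5. With the last batch, solve $\mathscr P_{\rm FIT}(m_0)$ on the cells of $(\hat u_R,k)$ over arrays that are nondecreasing in $\hat u_R$. Return the resulting tensor $\hat X$ in the factored form (2).

---

The subproblems need only linear minimizations, by the threshold decomposition of convex costs used in [17].

**Proposition 4.** *Suppose that $N'\ge K$. For fixed $q$, Algorithm 1 takes a number of arithmetic operations polynomial in $N$ and $d$. For $q=2$, it takes $\mathcal O(dN\log N)$ operations.*

*Proof.* Let $f_c(x)=|b_c-p_cx|$ and $a_{c\ell}=f_c(\ell/\mu)-f_c((\ell-1)/\mu)$. At a leaf, try each cell as the peak. With the peak fixed, the admissible superlevel sets are the empty set and the intervals containing the peak. At other nodes, they are the upper sets of the cell order.

For $\ell=1,\dots,\mu$, choose an admissible set $H_\ell$ minimizing $\sum_{c\in H_\ell}a_{c\ell}$. Decomposition into superlevel sets shows that every feasible array costs at least

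$$\sum_cf_c(0)+\sum_\ell\sum_{c\in H_\ell}a_{c\ell}.$$

The array $\mu^{-1}\sum_\ell\mathbb 1_{H_\ell}$ is feasible. It costs at most this amount, because $a_{c\ell}$ is nondecreasing in $\ell$. Hence it is optimal.

A minimum-weight upper set is found by a minimum cut [17]. For $q=2$, it is a staircase, found by dynamic programming in $\mathcal O(m^2)$ operations. The optimization then costs $\mathcal O(m^3)$ at a leaf or a non-root internal node, $\mathcal O(m_0m^2)$ at the root, and $\mathcal O(Km_0^2)$ at the top. Each of these is $\mathcal O(N)$. Finding the cells of one sample takes $d$ binary searches and $\mathcal O(d)$ table lookups. □

## 3. CONVERGENCE ANALYSIS

We use the following observation model, in which $X$ need not have ordinal rank one.

**Assumption 1** (Sampling)**.** *The triples $(I^t,J^t,Y^t)$, $t\le N$, are independent copies of $(I,J,Y)$. The law $\pi$ of $(I,J)$ is a product law, possibly unknown. Moreover, $\mathbb E\{Y\mid I,J\}=X(I,J)\in[0,1]$ and $\mathbb EY^2\le\sigma^2$ for some $\sigma\ge1$.*

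We first bound the error of a single step. Fix $F\in\mathscr O(\mathcal T)$ and let $\eta=\|X-F\|$. Consider a node $S$, possibly $\top$, and condition on all earlier batches. Its $B$ cells are then fixed.

Let $\bar X$ be the conditional mean of $X$ given the cell. Every $[0,1]$-valued array $G$ satisfies

$$\|G-\bar X\|=\sum_c|\mathbb Eb_c-G_c\,\mathbb Ep_c|.$$

This differs from the objective of $\mathscr P_{\rm FIT}$ by at most

$$\Delta=\sum_c\big(|b_c-\mathbb Eb_c|+|p_c-\mathbb Ep_c|\big).$$

Bounding each term by its standard deviation and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\Delta\le\sum_c\frac{\sqrt{\mathbb E\{Y^2\mathbb 1_c\}}+\sqrt{\pi(c)}}{\sqrt{N'}}\le2\sigma\sqrt{B/N'}.$$

Rounding down to multiples of $1/\mu$ preserves $\mathcal C$. Hence the solution $\hat u_S$ satisfies

$$\|\hat u_S-\bar X\|\le\|G-\bar X\|+1/\mu+2\Delta$$

for every $[0,1]$-valued $G\in\mathcal C$. Conditional averaging is a contraction, so $\|\bar X-\bar u_S\|\le\eta$ and $\|G-\bar u_S\|\le\|G-u_S\|$. By the triangle inequality,

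$$\mathbb E\|\hat u_S-u_S\|\le\|G-u_S\|+\|\bar u_S-u_S\|+2\eta+\frac1\mu+4\sigma\sqrt{\frac B{N'}}. \tag{6}$$

Define $\Gamma=\sum_{S\in\mathcal T}4^{\operatorname{depth}(S)}$, where $R$ has depth zero.

**Theorem 1** (Global Convergence)**.** *Suppose that Assumption 1 holds, $\mathcal T$ is known, and $N'\ge K$. Algorithm 1 returns $\hat X\in\mathscr U(\mathcal T)$ with*

$$\mathbb E\|\hat X-X\|\le(8\Gamma+3)\inf_{F\in\mathscr U(\mathcal T)}\|X-F\|+\frac{C_q\sigma\Gamma}{N'^{1/(q+2)}}+12\sigma\Big(\frac K{N'}\Big)^{1/3} \tag{7}$$

*where $C_q$ depends only on $q$.*

*If Step 3 instead uses $n$ singleton cells and no shape constraint, the same holds with $\mathscr O(\mathcal T)$ in place of $\mathscr U(\mathcal T)$ and the additional term $16\sigma\Gamma\sqrt{n/N'}$.*

*Proof.* Fix $F\in\mathscr U(\mathcal T)$, and write

$$e_S=\mathbb E\|\hat u_S-u_S\|,\qquad\delta=N'^{-1/(q+2)},\qquad\delta_0=(K/N')^{1/3}.$$

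Every node of $\mathcal T$ has at most $(m+1)^q\le(3/\delta)^q$ cells. Thus the last term of (6) is at most $4\cdot3^{q/2}\sigma\delta$.

At a leaf $j$, the signature $u_j$ is unimodal. Let $G$ be its minimum on each cell, which is also unimodal. Fix $t\in[0,1]$ and consider the interval $H=\{u_j>t\}$. Suppose that a fresh index $I_j$ lies in $H$ but its cell is not contained in $H$. Then, among $I_j$ and the $m$ coordinates from Step 2, it is the unique smallest or the unique largest point in $H$. By exchangeability, this has probability at most $2/(m+1)$.

Integration over $t$ gives $\mathbb E\|G-u_j\|\le2/(m+1)$. Also, $\|\bar u_j-u_j\|\le2\|G-u_j\|$. With $C=7+4\cdot3^{q/2}$, inequality (6) yields

$$e_j\le2\eta+C\sigma\delta. \tag{8}$$

At an internal node, apply Proposition 3 with $v_A=\hat u_A$, conditionally on the earlier batches. Then (6) gives

$$e_S\le4\sum_{A\text{ child of }S}e_A+2\eta+C\sigma\delta,$$

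with an additional $\delta_0$ at the root. Unrolling this recursion,

$$e_R\le\Gamma(2\eta+C\sigma\delta)+\delta_0.$$

The top node has $K(m_0+1)\le3N'\delta_0^2$ cells. One more application of Proposition 3 and (6) gives

$$\mathbb E\|\hat X-F\|\le4e_R+2\eta+\delta_0+4\sqrt3\,\sigma\delta_0.$$

Adding $\|F-X\|=\eta$ and taking the infimum over $F$ proves (7). The output belongs to $\mathscr U(\mathcal T)$ by construction.

For the second statement, take $G=\bar u_j=u_j$ at each leaf. Then (8) holds with the additional term $4\sigma\sqrt{n/N'}$, and the rest is unchanged. □

A balanced binary tree has $h=\lceil\log_2d\rceil$ and $\Gamma\le\sum_{\ell\le h}8^\ell\le10d^3$. Consequently, for bounded $\sigma$, model (1) can be estimated to error $\epsilon$ from

$$N=\mathcal O\big((d^{12}\epsilon^{-4}+K\epsilon^{-3})\log d\big)$$

samples, whatever the grid size and the links. The next result shows that the dependence on $N$ and $K$ in (7) cannot be improved.

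**Theorem 2** (Minimax Rate)**.** *Fix a tree whose largest number of children is $q$. Let $\pi$ be uniform, $\sigma=1$, $K\le N$ and $n\ge N^{1/3}$. Up to constants depending only on the tree,*

$$\inf_{\hat X}\ \sup_{X\in\mathscr U(\mathcal T)}\mathbb E\|\hat X-X\|\asymp N^{-1/(q+2)}+(K/N)^{1/3},$$

*where the supremum also covers the noise laws in Assumption 1. If in addition $n\le N$, the minimax rate over $\mathscr O(\mathcal T)$ is this quantity plus $\sqrt{n/N}$.*

*Proof.* The upper bounds follow from Theorem 1, or from the estimate $\hat X=0$ when $N'<K$.

For the lower bounds, we use Bernoulli observations and Assouad's argument [18]. Partition the indices into cells $c$, and suppose that all tensors

$$F_0+a\sum_c\omega_c\mathbb 1_c,\qquad\omega_c\in\{0,1\},$$

belong to the class and have entries in $[1/4,3/4]$. Changing one bit changes the law of the data by Kullback–Leibler divergence at most $6Na^2\pi(c)$. If

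$$Na^2\max_c\pi(c)\le1/12, \tag{9}$$

the total variation distance is at most $1/2$ by Pinsker's inequality. The losses on $c$ for the two values of the bit sum to at least $a\pi(c)$. Under uniform bits, any estimator therefore has expected loss at least $a\pi(c)/4$ on $c$, and at least $a/4$ in total.

For $M\le n$, split $[n]$ into $M$ nearly equal consecutive blocks, and let $\beta(i)\in\{0,\dots,M-1\}$ be the block of $i$. In each construction below, a small $\kappa=\kappa(q)\le1/(4q)$ ensures (9).

(i) Choose a node with $q$ children and one leaf below each child, say $j_1,\dots,j_q$. Take $M=\lfloor N^{1/(q+2)}\rfloor$, $a=\kappa/M$, and

$$F_0=\frac14+\frac1{4qM}\sum_{\ell=1}^q\beta(i_{j_\ell}).$$

The cells are indexed by these $q$ block numbers. Every resulting tensor is nondecreasing in the chosen indices and constant in the others. Each node of $\mathcal T$ contains none, one, or all of the chosen leaves, so its slices are comparable. Proposition 1 gives membership in $\mathscr U(\mathcal T)$.

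(ii) Take $M=\lfloor(N/K)^{1/3}\rfloor$, $a=\kappa/M$ and $F_0=1/4+\beta(i_1)/(4M)$, with cells indexed by $(\beta(i_1),k)$. These tensors have the form (1).

(iii) For $\mathscr O(\mathcal T)$, take $F_0=1/2$ and $a=\kappa\sqrt{n/N}$, with cells indexed by $i_1$.

The three values of $a$ give the three terms. □

By (ii), Algorithm 1 with $q=2$ is also optimal on the subclass (1) when $K\ge N^{1/4}$. We do not claim optimality on that subclass for smaller $K$. The case $q=d$ of (i) shows that monotonicity in each mode alone cannot give a rate better than $N^{-1/(d+2)}$.

## 4. APPLICATION IN DATA FUSION FOR SOURCE LOCALIZATION

### 4.1. One Source

Let the indices label a rectangular grid of positions $\boldsymbol x$, and let the source be at $\boldsymbol s$. Suppose that modality $k$ has mean $h_k(\|\boldsymbol x-\boldsymbol s\|_2)\in[0,1]$, with $h_k$ nonincreasing and otherwise unknown. This is exactly (1), with

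$$w_j=e^{-(x_j-s_j)^2},\qquad g_k(t)=h_k\big(\sqrt{-\log t}\big).$$

No normalization has to be guessed.

The class also covers anisotropic media. In three dimensions, the distance may be replaced by any unknown nondecreasing function of the horizontal range and the absolute depth offset. The tree then joins the two horizontal modes first.

For a fixed binary tree, Theorem 2 quantifies the gain from fusion. Estimating $K$ modalities separately takes order $K\epsilon^{-4}$ samples in the worst case over the class. Algorithm 1 needs order $\epsilon^{-4}+K\epsilon^{-3}$.

As in [1], the peaks of the leaf factors indicate the source position. Suppose that $X\in\mathscr U(\mathcal T)$, and let $H_j$ be the interval between a peak of $u_j$ and a peak of $\hat u_j$. On $H_j$, these vectors are monotone in opposite directions, so some constant lies between them at every index. By (8),

$$\mathbb E\min_{a\in\mathbb R}\sum_{i\in H_j}\pi_j(i)\,|u_j(i)-a|\le C\sigma N'^{-1/(q+2)}.$$

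Thus the estimated peak can be displaced only across a stretch on which the true signature is nearly flat in this weighted sense.

### 4.2. Several Sources

Fix $d\ge3$, $r\ge2$ and a binary tree whose root splits the modes into groups of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Let $\mathscr S_r$ be the set of averages of $r$ tensors in $\mathscr U(\mathcal T)$. Such averages need not have comparable slices. To show that this obstacle is computational, we use the noisy XOR conjecture in its $d$-partite prediction form; see [16, 19, 20] for the conjectured threshold and supporting evidence.

**Assumption 2** (Noisy XOR)**.** *Let $\xi_j(i)$, $j\in[d]$, $i\in[n]$, be independent fair bits, and let $\chi(\boldsymbol i)=\sum_j\xi_j(i_j)\bmod2$. An equation consists of a uniform index $I$ and the bit $\chi(I)$, flipped independently with probability $1/4$. For every $\gamma<d/2$, no randomized polynomial-time algorithm given $\mathcal O(n^\gamma)$ equations predicts $\chi$ at a fresh uniform index with probability $1-o(1)$.*

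**Theorem 3** (Multiple Sources)**.** *Suppose that Assumption 1 holds with $K=1$, $\pi$ uniform, $Y\in[0,1]$ and $X\in\mathscr S_r$. The following bounds on $\mathbb E\|\hat X-X\|$ are uniform in $n$ and $X$, with constants depending on $d$ and $r$.*

*(a) Exhaustive search attains $\mathcal O(N^{-1/4})$.*

*(b) A polynomial-time estimator attains $\mathcal O\big((\log N/N)^{1/(\lceil d/2\rceil+4)}\big)$.*

*(c) Under Assumption 2, no estimator running in time polynomial in $N$ and $n$ attains $\mathcal O(N^{-\alpha})$ with $\alpha>2/(d+2)$. This holds even if every source has the form (1).*

*Proof.* In (a) and (b), each mode is divided into $M$ equal blocks. We may assume that $M$ divides $n$. Otherwise, split each index into $M$ copies, assign the samples to copies at random, and average the estimate over the copies at the end.

(a) Let $M=\lceil N^{1/4}\rceil$. Consider the members of $\mathscr U(\mathcal T)$ whose leaf vectors are constant on blocks and whose leaves, cores and link take values in $\{0,1/M,\dots,1\}$. A core is determined by $M$ staircases, each with at most $4^{M+1}$ choices. Hence there are $\exp(\mathcal O(M^2))$ such tensors.

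They approximate every $F\in\mathscr U(\mathcal T)$ within $\mathcal O(1/M)$. To see this, repeat the proof of Theorem 1 with $X=F$, all resolutions equal to $M$, and $b_c,p_c$ replaced by their expectations. At a leaf, the blockwise minimum has error at most $2/M$. The averages of $r$ such tensors therefore form an $\mathcal O(1/M)$-net $\mathcal G$ of $\mathscr S_r$, with $\log|\mathcal G|=\mathcal O(M^2)$.

Following the minimum distance method [21], choose $\hat X\in\mathcal G$ to minimize

$$D(G)=\max_\psi\Big|\frac1N\sum_tY^t\psi(I^t)-\mathbb E\{G(I)\psi(I)\}\Big|,$$

where $\psi$ ranges over the signs of differences of two members of $\mathcal G$. If $G^*$ is nearest to $X$, then

$$\|\hat X-G^*\|\le D(\hat X)+D(G^*)\le2D(G^*)\le2\|G^*-X\|+2D(X).$$

Hoeffding's inequality and a union bound give $\mathbb ED(X)=\mathcal O(M/\sqrt N)$, which proves (a).

(b) Put $\ell=\lceil d/2\rceil$ and $M=\lfloor(N/\log N)^{1/(\ell+4)}\rfloor$. Every fiber of $X$ has total variation at most $2$. Averaging over blocks, one mode at a time, thus changes $X$ by at most $2d/M$ in norm. Unfold the block means along the root split and multiply by $M^{-d/2}$. This gives an $M^\ell\times M^{d-\ell}$ matrix $P$, scaled so that the Frobenius norm measures root mean square error.

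For each source, group the slices at the first child of the root by their signatures, using $M^2$ intervals of length $M^{-2}$. Replace each slice by a representative of its group. By (3), the mean absolute error is at most $M^{-2}$, so the root mean square error is at most $1/M$. Block averaging increases neither this error nor the rank of the unfolding. Hence $P$ is within Frobenius distance $1/M$ of a matrix of rank at most $\rho=rM^2$. In particular, its $(2\rho+1)$th singular value $\lambda$, taken as zero if absent, satisfies $\lambda\le1/(M\sqrt\rho)$.

Let $Z$ be the average of the $N$ matrices having the entry $M^{d/2}Y^t$ at the block of $I^t$ and zeros elsewhere. These matrices are independent with mean $P$. Their operator norms, and the norms of their left and right second moments, are at most $M^\ell$. The matrix Bernstein inequality [22] gives, for $\tau=\|Z-P\|_{\rm op}$,

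$$\mathbb E\tau=\mathcal O\Big(\sqrt{M^\ell\log N/N}+M^\ell\log N/N\Big)=\mathcal O(M^{-2}).$$

Let $Z_{2\rho}$ and $P_{2\rho}$ be the best approximations of rank at most $2\rho$. Their difference has rank at most $4\rho$ and, by Weyl's inequality, operator norm at most $2\lambda+2\tau$. Therefore

$$\mathbb E\|Z_{2\rho}-P\|_{\rm F}\le\frac1M+4\sqrt\rho\,(\lambda+\mathbb E\tau)=\mathcal O(1/M).$$

Rescaling and refolding $Z_{2\rho}$ proves (b).

(c) Given the hidden bits of Assumption 2, define

$$z(\boldsymbol i)=\sum_{j=1}^d\big(2i_j+\xi_j(i_j)\big),\qquad L=3dn,$$

and consider the two sources

$$F_1=\frac{2\lfloor z/2\rfloor}{L},\qquad F_2=1-\frac zL.$$

Each sequence $2i+\xi_j(i)$ is increasing. Hence both sources have the form (1), with factors $\exp(2i+\xi_j(i))$ and $\exp(-2i-\xi_j(i))$, respectively. Let the other $r-2$ sources equal $1/2$. Since $z\equiv\chi\pmod2$, the average is

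$$X=\frac12-\frac{\chi}{rL}.$$

We simulate a sample of $X$ as follows. With probability $\theta=2/(rL)$, take a new equation and output its index together with one minus its bit. This response has conditional mean $3/4-\chi/2$. Otherwise, output a uniform index and an independent Bernoulli response with mean $(1/2-3\theta/4)/(1-\theta)$. The resulting samples are independent, their indices are uniform, and their conditional mean is $X$.

Suppose that an estimator has error $\mathcal O(N^{-\alpha})$ with $\alpha>2/(d+2)$. Choose $\nu$ with $\max\{1,1/\alpha\}<\nu<d/2+1$, and run the estimator on $N=\lceil n^\nu\rceil$ simulated samples. With probability $1-o(1)$, the simulation uses at most $2\theta N=\mathcal O(n^{\nu-1})$ equations, and $\nu-1<d/2$.

Predict $\chi=1$ exactly where $\hat X<1/2-1/(2rL)$. By Markov's inequality, the probability of an error at a fresh index is at most

$$2rL\,\mathbb E\|\hat X-X\|=\mathcal O(n^{1-\alpha\nu})=o(1).$$

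This contradicts Assumption 2. □

## 5. CONCLUSIONS

This paper replaced proportionality of slices by comparability, a constraint that survives unknown monotone propagation laws. For a known tree and product sampling, one upward pass of linear subproblems solves the resulting factorization problem within a factor depending only on the tree, plus a sampling error. For a fixed binary tree, that error has the minimax order $N^{-1/4}+(K/N)^{1/3}$, and the algorithm runs in nearly linear time. For two or more sources, with one modality and uniform sampling, the exponent $1/4$ remains statistically achievable. Under the noisy XOR conjecture, however, the best polynomial-time exponent is $(2+o(1))/d$. Sampling laws that are not products, and the exact polynomial-time exponent for several sources, are not settled here.
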